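# GENERALIZED VARYING COEFFICIENT MODELS: HOW MANY LINEARIZATIONS DOES VARIABLE SELECTION NEED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* P-splines and the nonnegative garrote reduce to least squares problems in a generalized varying coefficient model if the inverse link is linearized at zero. We ask how often this linearization must be repeated, by Fisher scoring, before the right covariates are selected. The setting is a nonnormal exponential family with canonical link and natural parameter space $\mathbb R$, a fixed number of bounded covariates, and Lipschitz dependence on time. One linearization is enough for a covariate whose conditional mean given the others is linear. We prove that for any other covariate no fixed number is enough. For coefficients of small size $\rho$, the number needed has the threshold $\log_2[\log(1/\gamma_n)/\{2(m-1)\log(1/\rho)\}]$, up to an error that vanishes with $\rho$. Here $\gamma_n$ is the garrote parameter, which tends to zero more slowly than the smoothing error, and $m$ depends only on the family. We also study procedures in which one stage is linearized and the other uses the exact likelihood. They classify a covariate correctly for all coefficient functions if and only if its conditional mean given the others is zero. Otherwise a relevant covariate can be absent from the entire garrote path.

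*Key words and phrases:* Fisher scoring, generalized varying coefficient models, link linearization, nonnegative garrote, P-splines, variable selection.

## 1. Introduction

Generalized varying coefficient models (Hastie and Tibshirani (1993), Cai, Fan, and Li (2000)) describe counts or binary outcomes whose dependence on covariates changes over time. Let $X(t)=(X^{(0)}(t),\ldots,X^{(d)}(t))^\top$, with $X^{(0)}\equiv1$ and $t\in[0,1]$. Given $X(t)$, the response $Y(t)$ has density

$$\exp\Big(\frac{y\theta-b(\theta)}{\phi}\Big),\qquad \theta=X(t)^\top\beta(t),\tag{1.1}$$

with respect to a fixed measure. Its conditional mean is $h(\theta)$, where $h=b'$ is the inverse link. Subject $i=1,\ldots,n$ contributes the observations $(t_{ij},X_{ij},Y_{ij})$, $j=1,\ldots,N_i$. The task is to decide which of $\beta_1,\ldots,\beta_d$ vanish identically.

Verhasselt (2014) estimates $\beta$ by P-splines (Eilers and Marx (1996)) and then selects with the nonnegative garrote (Breiman (1995)). Following Gijbels and Verhasselt (2010), both stages are simplified by the approximation

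$$h(\theta)\approx\zeta+\tau\theta,\qquad \zeta=h(0),\quad\tau=h'(0).\tag{1.2}$$

This brings the problem within the least squares theory of Antoniadis, Gijbels, and Verhasselt (2012).

An example shows what is at stake. Let $X^{(1)}$ and $X^{(2)}$ be independent random signs, let $X^{(3)}=X^{(1)}X^{(2)}$, and let $Y$ be Poisson with $\beta_3\equiv0$. The design is orthogonal, yet the linearized estimator of $\beta_3$ converges to $e^{\beta_0}\sinh\beta_1\sinh\beta_2$. Whenever this function is not zero, the garrote keeps $X^{(3)}$ with probability tending to one. The consistency theorems of Verhasselt (2014) treat (1.2) as exact, and so they do not hold in model (1.1) without further conditions.

There are two natural remedies. One can linearize again at the current estimate, which is Fisher scoring. One can also keep (1.2) in one stage and use the exact likelihood in the other. We determine what each remedy achieves, for every design that meets our regularity conditions.

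For a single least squares fit, linear conditional means of the covariates are known to protect against a wrong link (Li and Duan (1989)). Consequences for selection are given by Lu, Goldberg, and Fine (2012), Neykov, Liu, and Cai (2016), and Kubkowski and Mielniczuk (2017). The coordinatewise condition that we use is familiar in econometrics (Angrist and Krueger (1999)). Blandhol et al. (2022) show that a condition of this kind is necessary when the outcome model is nonparametric.

For Newton iterations, Robinson (1988) and Cheng (2010) give numbers of steps that are sufficient, the latter also for recovering sparsity. Wang and Leng (2007) and Shen, Gregory, and Huang (2026) select after linearizing at a fully converged estimator. The garrote theory of Yuan and Lin (2007) assumes a consistent initial estimator. These results leave open whether, for some designs, two or three steps put the zeros in the right places when one step does not. Quadratic convergence cannot settle this, since it only bounds the error from above.

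We show that no such design exists. If the conditional mean of a covariate given the others is not linear, every fixed number of steps fails. For small coefficients we prove matching upper and lower bounds on the number of steps needed. This number is $\log_2\log n+O(1)$ when the garrote parameter decays polynomially. The key ingredient is a recursion, with positive terms only, for one Taylor coefficient of the $k$th iterate. It excludes cancellation for all $k$, all designs and all the families considered.

We then show that the second remedy does harm. Using the exact likelihood in only one stage gives consistent selection for a strictly smaller class of designs than using it in neither.

Section 2 defines the estimators and describes their limits. Section 3 contains the selection results, and Section 4 works out two examples. All proofs are in the Appendix.

## 2. Linearized P-spline Estimators

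Expand each coefficient function in the B-splines $B_l$ of a fixed degree, with $K+1$ equidistant knots on $[0,1]$. A vector of splines is written $w(t)=\mathbf B(t)\alpha$, with $\alpha=(\alpha_0^\top,\ldots,\alpha_d^\top)^\top$. Let $\mathbf Q$ be block diagonal with blocks $\mathbf Q_q=\phi\lambda_q\mathbf D^\top\mathbf D/n$, where $\mathbf D$ is a difference matrix of fixed order and $\lambda_q\ge0$. Put

$$\mathbb P_nf=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{j=1}^{N_i}f(t_{ij},X_{ij},Y_{ij}).$$

Up to constants, the negative loglikelihood and its quadratic approximation at a function $u$ are

$$L_\infty(w)=\mathbb P_n\{b(X^\top w)-YX^\top w\},$$

$$L(w\mid u)=\mathbb P_n\Big[\{h(X^\top u)-Y\}X^\top w+\tfrac12h'(X^\top u)\{X^\top(w-u)\}^2\Big].$$

Set $\widehat\beta^{[0]}=0$ and $L_k=L(\cdot\mid\widehat\beta^{[k-1]})$. For $1\le k\le\infty$, let $\widehat\beta^{[k]}$ be the spline vector that minimizes

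$$L_k(\mathbf B\alpha)+\tfrac12\alpha^\top\mathbf Q\alpha.\tag{2.1}$$

Thus $\widehat\beta^{[1]}$ is the estimator (2.4) of Verhasselt (2014), $\widehat\beta^{[k]}$ is the result of $k$ scoring steps, and $\widehat\beta^{[\infty]}$ is the penalized maximum likelihood estimator.

### 2.1. Limits

Throughout, $d$ is fixed, and $\beta$ is Lipschitz and does not depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\beta\|_\infty=\sup_t|\beta(t)|$, and $e_0,\ldots,e_d$ for the coordinate vectors.

**Assumption 1.**

1. *The processes $(X_i(\cdot),Y_i(\cdot))$ are i.i.d. and the $N_i\ge1$ are nonrandom. The $t_{ij}$ are i.i.d., independent of the processes, with a continuous positive density $f_T$ on $[0,1]$.*
2. *$X(t)$ is uniformly bounded, and the eigenvalues of $\Sigma(t)=\mathrm E\,X(t)X(t)^\top$ are bounded away from zero.*
3. *For some $C$, $|\mathrm Ef(X(s))-\mathrm Ef(X(t))|\le C|s-t|$ for all $s,t$ and all $1$-Lipschitz $f$.*
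4. *The family (1.1) is nondegenerate and not normal, and $b$ is finite on $\mathbb R$.*
5. *$\delta_n=K^{-1}+(K\log n/n)^{1/2}+K\max_q\lambda_q/n\to0$.*

Dependence within a subject is unrestricted. By Assumption 1.4, $h$ is real analytic and $h'>0$. Moreover, $h$ is not a polynomial. Indeed, by the theorem of Marcinkiewicz (1939), the exponential of a polynomial of degree greater than two is never a characteristic function. We can therefore define

$$m=\min\{i\ge2:h^{(i)}(0)\ne0\},\qquad \nu_k=(m-1)2^k-m+2.$$

Then $\nu_0=1$, $\nu_{k+1}=2\nu_k+m-2$ and $\nu_k\ge2^k$. The Poisson family has $m=2$ and the binomial family has $m=3$.

Let $G(x,y)=h(x)+h'(x)(y-x)$. For $u,v\in\mathbb R^{d+1}$, let $\mathcal N_t(u,v)$ be the unique solution $w$ of the linear system

$$\mathrm E\big[X\{G(X^\top u,X^\top w)-h(X^\top v)\}\big]=0,\qquad X=X(t).\tag{2.2}$$

This is the population scoring step from $u$ when the true coefficient is $v$. Define

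$$\Phi_0(t,v)=0,\qquad\Phi_{k+1}(t,v)=\mathcal N_t(\Phi_k(t,v),v),\qquad\Phi_\infty(t,v)=v,$$

and $\beta^{[k]}(t)=\Phi_k(t,\beta(t))$. Each $\Phi_k$ is real analytic in $v$ and locally Lipschitz in $(t,v)$. Its coordinates are denoted by $\Phi_{k,q}$, and we omit $t$ when it is fixed.

**Lemma 1.** *Under Assumption 1 there are $A\ge1$ and $\rho_0>0$ such that the following hold for all $t$ and $1\le k<\infty$.*

1. *$\Phi_k$ extends holomorphically to the complex ball $|v|\le1/A$, and there $|\Phi_k(v)-v|\le A^{-1}(A|v|)^{\nu_k}$.*
2. *On $|v|\le\rho_0$, the Jacobian satisfies $\|\nabla\Phi_k-I\|\le1/2$, and $\Phi_k$ is Lipschitz in $(t,v)$ uniformly in $k$.*
3. *There are analytic functions $\psi_k$, depending only on $h$, with $\Phi_k(\theta e_0)=\psi_k(\theta)e_0$ and $\nabla\Phi_k(\theta e_0)=\psi_k'(\theta)I$. As $\theta\to0$,*

$$\psi_k(\theta)-\theta=\omega_k\theta^{\nu_k}(1+O(\theta)),\qquad\omega_1=\frac{h^{(m)}(0)}{m!\,\tau},\quad\omega_{k+1}=\binom m2\omega_1\omega_k^2.$$

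**Theorem 1.** *Suppose Assumption 1 holds, and fix $1\le k\le\infty$. With probability tending to one, $\widehat\beta^{[k]}$ is uniquely defined and*

$$\|\widehat\beta^{[k]}-\beta^{[k]}\|_\infty\le C\delta_n.$$

*If $\rho_0$ is small enough and $\|\beta\|_\infty\le\rho_0$, this holds simultaneously for all $k$, with one constant $C$. Both statements are uniform over $\beta$ with given bounds on the supremum norm and the Lipschitz constant.*

From now on $\rho_0$ is small enough for Lemma 1 and Theorem 1.

### 2.2. Spurious coefficients

Fix $p\in\{1,\ldots,d\}$. Let $Z(t)$ collect the covariates $X^{(q)}(t)$ with $q\notin\{0,p\}$. Let $R(t)$ be the residual in the population least squares regression of $X^{(p)}(t)$ on $1$ and $Z(t)$. Two conditions on the design govern the results:

$$(\mathrm L_p)\quad\mathrm E\{R(t)\mid Z(t)\}=0\ \text{ for all }t;\qquad\qquad(\mathrm M_p)\quad\mathrm E\{X^{(p)}(t)\mid Z(t)\}=0\ \text{ for all }t.$$

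The first says that the conditional mean of $X^{(p)}$ is linear in the other covariates, with an intercept. The second is stronger.

Let $\mathcal H=\{v\in\mathbb R^{d+1}:v_p=0\}$, and let $\pi_\rho$ be the uniform distribution on $\{v\in\mathcal H:|v|\le\rho\}$. For $v\in\mathcal H$, any nonzero value of $\Phi_{k,p}(t,v)$ is an artifact of linearization.

**Theorem 2.** *Suppose Assumption 1 holds and $(\mathrm L_p)$ fails.*

1. *For Lebesgue almost every $v\in\mathcal H$, $\|\Phi_{k,p}(\cdot,v)\|_{L_2}>0$ for all $1\le k<\infty$.*
2. *There is an integer $\nu_*\ge0$, and for each $\epsilon\in(0,1)$ there are $A_\epsilon\ge1$ and $\rho_\epsilon>0$, such that for all $0<\rho\le\rho_\epsilon$ and all $1\le k<\infty$,*

$$\pi_\rho\Big\{v:\|\Phi_{k,p}(\cdot,v)\|_{L_2}\ge(\rho/A_\epsilon)^{\nu_k+\nu_*}\Big\}\ge1-\epsilon.$$

Lemma 1 bounds the whole error vector by $(A\rho)^{\nu_k}$. Theorem 2 shows that the single coordinate $p$ attains this exponent, up to an additive constant, at every step.

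## 3. Nonnegative Garrote

Write $c\circ w$ for the coordinatewise product. The *$(k,\ell)$-procedure* uses the initial estimator $\widehat\beta^{[k]}$ and the loss $L_\ell$. Its shrinkage factors $\widehat c$ solve

$$\min_c\Big[L_\ell(c\circ\widehat\beta^{[k]})+\gamma_n\sum_{q=0}^dc_q\Big]\qquad\text{s.t. }c_q\ge0\quad(q=0,\ldots,d).\tag{3.1}$$

The cases $\ell=\infty$ and $\ell=1$ are the problems (3.3) and (3.4) of Verhasselt (2014), whose regularization parameter is $2n\gamma_n/\phi$. As there, the intercept is also shrunk, and the parameter must dominate the smoothing error.

**Assumption 2.** *$\gamma_n\to0$ and $\delta_n=o(\gamma_n)$.*

For instance, one can take $K\asymp n^{1/3}$, $\max_q\lambda_q=O(n^{1/3})$ and $\gamma_n=n^{-1/4}$.

A procedure is *consistent for $X^{(p)}$ at $\beta$* if $P(\widehat c_p>0)$ tends to one when $\beta_p\not\equiv0$, and to zero when $\beta_p\equiv0$. Our statements hold for every choice of minimizer in (3.1). Sequences $k_n$ are nonrandom sequences of positive integers.

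### 3.1. The number of linearizations

The favorable case transfers the known robustness of least squares to the present setting.

**Proposition 1.** *Suppose Assumptions 1 and 2 and $(\mathrm L_p)$ hold. The $(1,1)$-procedure is consistent for $X^{(p)}$ at every $\beta$. If $\|\beta\|_\infty\le\rho_0$, so is the $(k_n,k_n)$-procedure, for any sequence $k_n$.*

Our main result covers all remaining designs. Put

$$k_n^*(\rho)=\log_2\frac{\log(1/\gamma_n)}{2(m-1)\log(1/\rho)}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $(\mathrm L_p)$ fails.*

1. *For Lebesgue almost every constant $\beta\in\mathcal H$ and every fixed finite $k$, the $(k,k)$-procedure selects the irrelevant covariate $X^{(p)}$ with probability tending to one.*

*Moreover, for each $\epsilon\in(0,1)$, the following hold for all sufficiently small $\rho>0$.*

2. *If $k_n\ge k_n^*(\rho)+\epsilon$ for all large $n$, the $(k_n,k_n)$-procedure is consistent for every covariate at every $\beta$ with $\|\beta\|_\infty\le\rho$.*
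3. *If $k_n\le k_n^*(\rho)-\epsilon$ for all large $n$, there are sets $\mathcal V_n$ of constant coefficient vectors in $\mathcal H$, with $\pi_\rho(\mathcal V_n)\ge1-\epsilon$, for which the $(k_n,k_n)$-procedure satisfies*

$$\inf_{\beta\in\mathcal V_n}P_\beta(\widehat c_p>0)\to1.$$

*In the last case the procedure is inconsistent for $X^{(p)}$ on a set of $\pi_\rho$-measure at least $1-\epsilon$.*

For small coefficients and polynomially decaying $\gamma_n$, the number of linearizations needed is therefore either $1$ or $\log_2\log n+O(1)$. No design lies in between. The design affects how small $\rho$ must be, but it does not enter $k_n^*(\rho)$. The family enters only through $m$, so the binomial threshold lies exactly one step below the Poisson threshold.

The lower bound concerns undamped scoring started at zero, which is the iteration that (1.2) begins. It makes no claim about data-driven starting values or other algorithms.

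### 3.2. Different losses in the two stages

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. The $(\infty,\infty)$-procedure is consistent for every covariate at every $\beta$. Now fix $\ell\in\{1,\infty\}$ and $1\le k\le\infty$ with $k\ne\ell$.*

1. *Suppose $(\mathrm M_p)$ holds. If $k\in\{1,\infty\}$, the $(k,\ell)$-procedure is consistent for $X^{(p)}$ at every $\beta$. For other $k$, it is consistent for $X^{(p)}$ whenever $\|\beta\|_\infty\le\rho_0$.*
2. *Suppose $(\mathrm M_p)$ fails. For every $\rho>0$ there is a Lipschitz $\beta$, with $\|\beta\|_\infty\le\rho$ and $\beta_p\not\equiv0$, for which the $(k,\ell)$-procedure satisfies*

$$P\big(\widehat c_p=0\text{ for every value }\gamma\ge0\text{ of the garrote parameter}\big)\to1.$$

In the second case no choice of the garrote parameter, whether by BIC, cross-validation or an oracle, recovers the covariate. Table 1 collects the four basic combinations.

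Table 1. Necessary and sufficient conditions for consistency for $X^{(p)}$ at every Lipschitz $\beta$, under Assumptions 1 and 2.

| | Linearized garrote | Exact garrote |
|---|---|---|
| Linearized P-splines | $(\mathrm L_p)$ | $(\mathrm M_p)$ |
| Exact P-splines | $(\mathrm M_p)$ | no condition |

The reason for the stronger condition is that the garrote tries to turn $\beta^{[k]}$ into $\beta^{[\ell]}$ with one constant factor per coordinate. When the coefficients vary over time, this generally leaves a residual. The residual can mask a covariate unless $(\mathrm M_p)$ holds.

## 4. Examples

### 4.1. An orthogonal design

Return to the design with $X^{(3)}=X^{(1)}X^{(2)}$. It has four support points and four parameters, so (2.2) gives $X^\top\Phi_k(v)=\psi_k(X^\top v)$. For $v_3=0$,

$$\Phi_{k,3}(v)=\frac14\sum_{x_1,x_2=\pm1}x_1x_2\,\psi_k(v_0+x_1v_1+x_2v_2).$$

In the Poisson family $\psi_0=0$ and $\psi_{k+1}=\psi_k+e^{\theta-\psi_k}-1$. Taking $k=1$ gives the formula in Section 1. At $v=(0,1/4,1/4,0)^\top$, the first four spurious coefficients are approximately

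$$6.4\times10^{-2},\qquad4.0\times10^{-3},\qquad1.8\times10^{-5},\qquad4.1\times10^{-10}.$$

Thus a few steps make the artifact negligible at ordinary sample sizes. After one step, however, it is a quarter of the size of the true effects.

### 4.2. A treatment indicator

Let $d=1$, let $X^{(1)}$ be Bernoulli$(1/2)$, and let $Y$ be Poisson. Then $(\mathrm L_1)$ holds and $(\mathrm M_1)$ fails. Consider the $(1,\infty)$-procedure, for which

$$\Phi_1(v)=\big(e^{v_0}-1,\ e^{v_0}(e^{v_1}-1)\big)^\top.$$

Suppose the baseline rate is $2$ and the treatment has no effect, except during a short period. In that period the baseline rate is $3$, and the treatment multiplies it by a factor in $(1,4/3)$.

The long period forces the baseline factor $c_0$ to be close to $\log2$ when $\gamma$ is small. Without the treatment, the fitted rate in the short period is then close to $e^{2\log2}=4$. This already exceeds the true rate of the treated group, so adding a positive treatment effect worsens the fit.

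Steps 2 and 3 in Section A.5 make this precise. If the period and the transitions are short enough, the treatment is missing from the whole path with probability tending to one. The $(1,1)$-procedure selects it with probability tending to one. So does the $(1,\infty)$-procedure after the treatment is recoded as $\pm1$.

## Appendix

The letter $C$ denotes a constant that may change from line to line.

### A.1. Proof of Lemma 1

From (2.2),

$$\mathcal N_t(u,v)-v=\{\mathrm E\,h'(X^\top u)XX^\top\}^{-1}\,\mathrm E\big[X\{h(X^\top v)-G(X^\top u,X^\top v)\}\big].\tag{A.1}$$

For small complex $u$, the matrix is close to $\tau\Sigma(t)$ and has a uniformly bounded inverse. Also $|h''(x)|\le C|x|^{m-2}$ near zero. Hence $\mathcal N_t$ is holomorphic in a neighborhood of the origin that does not depend on $t$, and there

$$|\mathcal N_t(u,v)-v|\le C\max(|u|,|v|)^{m-2}|u-v|^2.$$

The bound in part 1 holds for $k=0$. If it holds for $k$, then $|\Phi_k(v)|\le2|v|$ and

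$$|\Phi_{k+1}(v)-v|\le C2^{m-2}A^{-m}(A|v|)^{\nu_{k+1}}.$$

Part 1 follows by taking $A$ large.

In particular, $|\Phi_k(v)-v|\le A|v|^2$ for $k\ge1$. Cauchy's estimate gives $\|\nabla\Phi_k(v)-I\|\le4A|v|$ for $|v|\le1/(2A)$. By Assumption 1.3, $\mathcal N_t(u,v)$ is Lipschitz in $(t,v)$ on bounded sets. By (A.1), its derivative in $u$ is $O(|u-v|)$. For small $\rho_0$, the Lipschitz constants on $|v|\le\rho_0$ therefore satisfy $\mathrm{Lip}(\Phi_{k+1})\le C+\mathrm{Lip}(\Phi_k)/2$. This proves part 2.

Define $\psi_0=0$ and $G(\psi_k,\psi_{k+1})=h(\theta)$. Then $\psi_k(\theta)e_0$ solves the recursion (2.2) for $v=\theta e_0$. Differentiating (2.2) at this point and cancelling $\Sigma$ gives

$$G_x\nabla\Phi_k+G_y\nabla\Phi_{k+1}=h'(\theta)I,\qquad G_x=h''(\psi_k)(\psi_{k+1}-\psi_k),\quad G_y=h'(\psi_k).\tag{A.2}$$

The matrices $\psi_k'I$ satisfy the same recursion, so they equal $\nabla\Phi_k$.

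Finally, put $\Delta_k=\psi_k-\theta$. Then $\Delta_1=\{h(\theta)-\zeta\}/\tau-\theta$. For $k\ge1$, Taylor's formula gives

$$\Delta_{k+1}=\frac{h(\theta)-G(\psi_k,\theta)}{h'(\psi_k)}=\binom m2\omega_1\theta^{m-2}\Delta_k^2\,(1+O(\theta)).$$

This proves part 3. $\square$

### A.2. Proof of Theorem 1

The B-splines are nonnegative, sum to one, have supports of length $O(1/K)$, and satisfy $\|\mathbf B\alpha\|_{L_2}^2\asymp|\alpha|^2/K$ (see Huang, Wu, and Zhou (2004)). Let $\mathbf U=\mathbf B(t)^\top X$, with its entries $X^{(q)}B_l(t)$ ordered by $l$. The matrices below then have bounded bandwidth. The absolute row sums of $\mathbf Q$ are at most $C\delta_n/K$.

Suppose $|f|\le C(1+|Y|)$, and $f$ vanishes for $t$ outside an interval of length $O(1/K)$. The conditional exponential moments of $Y$ are uniformly bounded. By Jensen's inequality, the $r$th absolute moment of each within-subject average of $f$ is at most $r!\,C^r/K$. Bernstein's inequality then gives, for large $n$,

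$$P\big(|\mathbb P_nf-\mathrm Ef|>C\delta_n/K\big)\le n^{-3}.\tag{A.3}$$

Apply this to the $B_l$ and to the $O(K)$ nonzero entries of $\mathbf U\mathbf U^\top$. With probability tending to one,

$$\max_l\mathbb P_nB_l\le C/K,\qquad\text{and all eigenvalues of }K\,\mathbb P_n\mathbf U\mathbf U^\top\text{ lie in }[1/C,C].\tag{A.4}$$

Let $u$ be a nonrandom Lipschitz function. Put $w(t)=\mathcal N_t(u(t),\beta(t))$ and $\xi=Y-G(X^\top u,X^\top w)$. By (2.2), $\mathrm E\,\mathbf U\xi=0$. Hence, with probability at least $1-CKn^{-3}$,

$$\text{every entry of }\mathbb P_n\mathbf U\xi\text{ is at most }C\delta_n/K\text{ in modulus}.\tag{A.5}$$

Work on the event where (A.4) and (A.5) hold. Take any function $\widehat u$ with $\|\widehat u-u\|_\infty\le1$, and let $\widehat w=\mathbf B\widehat\alpha$ be the penalized minimizer of $L(\cdot\mid\widehat u)$. Let $\bar w=\mathbf B\bar\alpha$ have as its $l$th coefficients the value of $w$ at a point in the support of $B_l$. Then $\bar\alpha$ has bounded entries and $\|\bar w-w\|_\infty\le C/K$. The normal equations read

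$$\{\mathbb P_nh'(X^\top\widehat u)\mathbf U\mathbf U^\top+\mathbf Q\}(\widehat\alpha-\bar\alpha)=\mathbb P_n\mathbf U\{Y-G(X^\top\widehat u,X^\top\bar w)\}-\mathbf Q\bar\alpha.$$

We use the following result of Demko, Moss, and Smith (1984). If a positive definite band matrix has its spectrum in a given compact subinterval of $(0,\infty)$, the entries of its inverse decay geometrically away from the diagonal. The constants depend only on that interval and the bandwidth. By (A.4), the inverse of the matrix on the left therefore has absolute row sums at most $CK$.

Since $\partial_xG(x,y)=h''(x)(y-x)$, the term in braces on the right differs from $\xi$ by at most

$$C\|\widehat u-u\|_\infty(\|\widehat u-u\|_\infty+\|w-u\|_\infty)+C\|\bar w-w\|_\infty.$$

Together with (A.4) and (A.5), this yields

$$\|\widehat w-w\|_\infty\le C_1\|\widehat u-u\|_\infty(\|\widehat u-u\|_\infty+\|w-u\|_\infty)+C_2\delta_n.\tag{A.6}$$

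Here $C_1$ depends on $u$ and $\beta$ only through a bound on their supremum norms. The constant $C_2$ depends also on the Lipschitz constant of $w$.

For fixed finite $k$, apply (A.6) successively with $u=\beta^{[0]},\ldots,\beta^{[k-1]}$.

For $k=\infty$, take $u=w=\beta$. The splines within distance $2C_2\delta_n$ of $\beta$ form a nonempty compact convex set. For large $n$, the continuous map $\widehat u\mapsto\widehat w$ sends this set into itself. By Brouwer's theorem it has a fixed point. That point is stationary for the strictly convex criterion (2.1), so it is $\widehat\beta^{[\infty]}$.

Now let $\|\beta\|_\infty\le\rho_0$. By Lemma 1, the functions $\beta^{[k]}$ are uniformly Lipschitz and bounded by $2\rho_0$. A union bound gives (A.5) simultaneously for $u=\beta^{[k]}$ with $k\le n$, and for $u=\beta$. For $k>n$, the corresponding $\xi$ differs from $Y-h(X^\top\beta)$ by $O(2^{-n})$, so (A.5) holds for these $k$ too.

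Choose $\rho_0$ with $5C_1\rho_0\le1/2$. Once $2C_2\delta_n\le\rho_0$, induction in (A.6) gives $\|\widehat\beta^{[k]}-\beta^{[k]}\|_\infty\le2C_2\delta_n$ for all $k$. All constants and probability bounds have the stated uniformity. $\square$

### A.3. Proof of Theorem 2

Suppose $\mathrm E(R\mid Z)\ne0$ at some time $t$. Polynomials are dense in $L_2$ of the bounded vector $Z$. Hence there is a smallest $r$ such that $R$ is not orthogonal to all polynomials in $Z$ of degree at most $r$. The definition of $R$ gives $r\ge2$. The $r$th powers of linear forms span the homogeneous polynomials of degree $r$. There is therefore a unit vector $a$, with $a_0=a_p=0$, such that

$$\mu=\frac{\mathrm E(RW^r)}{r!\,\mathrm ER^2}\ne0,\qquad W=X^\top a.$$

Since $h$ is not a polynomial, $h^{(r)}(\theta)/\tau=b_*\theta^s(1+O(\theta))$ for some $b_*\ne0$ and some integer $s\ge0$. The definition of $m$ gives $r+s\ge m$.

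**Lemma 2.** *In this situation, for every $1\le k<\infty$,*

$$\Phi_{k,p}(\theta e_0+za)=\mu H_k(\theta)z^r+O(z^{r+1})\qquad(z\to0).$$

*The analytic function $H_k$ depends only on $h$, $r$ and $k$, and*

$$H_k(\theta)=\kappa_kb_*\frac{\omega_k}{\omega_1}\,\theta^{s+\nu_k-m}(1+O(\theta)),\qquad\kappa_k\ge1.\tag{A.7}$$

**Proof.** Replacing $h$ by $(h-\zeta)/\tau$ does not change the solution of (2.2), so we take $\tau=1$.

*Step 1: a recursion for $H_k$.* Put $\chi_k(z)=\Phi_{k,p}(\theta e_0+za)$ and write

$$X^\top\Phi_k(\theta e_0+za)=\xi_k+\chi_kR,$$

where $\xi_k$ is an affine function of $Z$. By Lemma 1.3, $\chi_k=O(z^2)$ and

$$\xi_k=\psi_k+z\psi_k'W+\sum_{i\ge2}z^i\xi_{k,i},$$

with each $\xi_{k,i}$ affine in $Z$.

Expand $h(\theta+zW)-G(\xi_k,\xi_{k+1})$ in powers of $z$. The coefficient of $z^i$ is a polynomial in $Z$ of degree at most $i$. Any term in it that involves a coefficient of $\xi_k$ or $\xi_{k+1}$ of order two or more has degree less than $i$. The minimality of $r$ thus gives

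$$\mathrm E\big[R\{h(\theta+zW)-G(\xi_k,\xi_{k+1})\}\big]=\mu\,\mathrm E(R^2)F_k(\theta)z^r+O(z^{r+1}),$$

where

$$F_k(\theta)=\frac{\partial^r}{\partial z^r}\Big[h(\theta+z)-G(\psi_k+z\psi_k',\ \psi_{k+1}+z\psi_{k+1}')\Big]_{z=0}.$$

The residual $R$ is a linear combination of the coordinates of $X$. By (2.2), the same expectation equals

$$\begin{aligned}&\mathrm E\big[R\{G(\xi_k+\chi_kR,\ \xi_{k+1}+\chi_{k+1}R)-G(\xi_k,\xi_{k+1})\}\big]\\&\qquad=\mathrm E(R^2)\big[\{G_x+O(z)\}\chi_k+\{G_y+O(z)\}\chi_{k+1}\big],\end{aligned}$$

with $G_x$ and $G_y>0$ as in (A.2). Induction from $\chi_0=0$ proves the expansion of $\chi_k$, with $H_0=0$ and

$$h'(\psi_k)H_{k+1}=h''(\psi_k)(\Delta_k-\Delta_{k+1})H_k+F_k.\tag{A.8}$$

Since $G(0,\cdot)$ is affine and $r\ge2$, we get $H_1=F_0=h^{(r)}$. This is (A.7) for $k=1$, with $\kappa_1=1$.

*Step 2: the leading term of $F_k$ for $k\ge1$.* Put $x=\Delta_k+z\Delta_k'$ and $y=\Delta_{k+1}+z\Delta_{k+1}'$. Near $(\theta,z)=(0,0)$, the bracket defining $F_k$ has the uniformly convergent expansion

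$$\sum_{i\ge2}\frac{i-1}{i!}h^{(i)}(\theta+z)\,x^i-\sum_{i\ge1}\frac1{(i-1)!}h^{(i)}(\theta+z)\,x^{i-1}y.$$

Each term is $h^{(i)}$ times $i$ factors that are affine in $z$. Apply Leibniz' rule, and suppose $l\le i$ of the $r$ derivatives fall on these factors. This lowers their total order of vanishing at $\theta=0$ by $l$. The remaining function $h^{(r+i-l)}$ has order at least $s-(i-l)$. Each term therefore contributes order at least $s$, plus $\nu_k-1$ for each factor $x$, plus $\nu_{k+1}-1$ for a factor $y$.

Now $\nu_k\ge2$ and $\nu_{k+1}\ge2\nu_k$. Hence every term except $\frac12h''(\theta+z)x^2$ contributes $O(\theta^{s+2\nu_k-1})$. That term contributes

$$\tfrac12h^{(r+2)}\Delta_k^2+r\,h^{(r+1)}\Delta_k\Delta_k'+\binom r2h^{(r)}(\Delta_k')^2.$$

It follows that

$$F_k(\theta)=b_*\omega_k^2\Big\{\binom s2+rs\nu_k+\binom r2\nu_k^2\Big\}\theta^{s+2\nu_k-2}(1+O(\theta)).$$

*Step 3: no cancellation.* Assume (A.7) for $k$. Since $h''(\psi_k)=m(m-1)\omega_1\theta^{m-2}(1+O(\theta))$, the first term on the right of (A.8) is

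$$b_*\omega_k^2\,m(m-1)\kappa_k\,\theta^{s+2\nu_k-2}(1+O(\theta)).$$

It has the same order and the same sign as $F_k$. Also $s+2\nu_k-2=s+\nu_{k+1}-m$ and $\omega_{k+1}/\omega_1=\binom m2\omega_k^2$. Thus (A.7) holds for $k+1$, with

$$\kappa_{k+1}=2\kappa_k+\binom m2^{-1}\Big\{\binom s2+rs\nu_k+\binom r2\nu_k^2\Big\}\ge1.\qquad\square$$

**Proof of Theorem 2.** Among the times at which $\mathrm E(R\mid Z)\ne0$, choose one with the smallest $r$, and choose $a$ there. By Lemma 2, the analytic function $\Phi_{k,p}$ at that time is not identically zero on $\mathcal H$. Its zero set in $\mathcal H$ is therefore null. Continuity in $t$ and a union over $k$ prove part 1.

With $r$ and $a$ fixed, $\mu$ is continuous in $t$. It is thus bounded away from zero on an interval $\mathcal I$ of positive length. By the choice of $r$, Lemma 2 applies at every $t\in\mathcal I$.

Put $\nu_*=r+s-m$ and $\nu=\nu_k+\nu_*\ge2^k$. The recursion for $\omega_k$ gives $|\omega_k|\ge C^{-2^k}$. Hence the coefficient of $\theta^{\nu-r}z^r$ in $\Phi_{k,p}(t,\theta e_0+za)$ has modulus at least $A_1^{-\nu}$, with $A_1\ge1$ independent of $k$ and $t\in\mathcal I$.

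We pass from this coefficient to function values with two inequalities for a polynomial $T$ of degree at most $N$.

(a) If $T$ has two variables, its coefficients are at most $6^N\sup_{[-1,1]^2}|T|$ in modulus. Indeed, by Bernstein's ellipse inequality, passing from $[-1,1]$ to the unit disc costs a factor of at most $(1+\sqrt2)^N$ in each variable. Cauchy's estimate then applies.

(b) If $E$ is a subset of positive measure of a convex body $V\subset\mathbb R^d$, then $\sup_V|T|\le(4d|V|/|E|)^N\sup_E|T|$ (Brudnyi and Ganzburg (1973)).

Fix $t\in\mathcal I$, and let $V$ be the unit ball of $\mathcal H$. Let $T$ be the Taylor polynomial of degree $2\nu$ of $v\mapsto\Phi_{k,p}(t,\rho v)$ on $\mathcal H$. By Lemma 1.1 and Cauchy's estimate, the homogeneous part of degree $i$ is bounded by $(A\rho)^i$ on $V$. If $A\rho\le1/2$, the remainder is therefore at most $(A\rho)^{2\nu}$ on $V$.

Applying (a) to $T((\theta e_0+za)/2)$ gives $\sup_V|T|\ge\{\rho/(72A_1)\}^\nu$. By (b), outside a subset of $V$ of relative measure at most $\epsilon/2$,

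$$|T|\ge\Big(\frac\epsilon{8d}\Big)^{2\nu}\sup_V|T|\ge\Big(\frac\rho{A_2}\Big)^\nu,\qquad A_2=72A_1\Big(\frac{8d}\epsilon\Big)^2.$$

For $\rho\le\rho_\epsilon=1/(2A^2A_2)$, the remainder is at most half of this lower bound. Thus, for each $t\in\mathcal I$,

$$\pi_\rho\big\{v:|\Phi_{k,p}(t,v)|<\tfrac12(\rho/A_2)^\nu\big\}\le\epsilon/2.$$

By Fubini's theorem and Markov's inequality, the vectors $v$ that lie in this set for more than half of $\mathcal I$ have $\pi_\rho$-measure at most $\epsilon$. All other $v$ satisfy

$$\|\Phi_{k,p}(\cdot,v)\|_{L_2}\ge\tfrac12(|\mathcal I|/2)^{1/2}(\rho/A_2)^\nu.$$

Enlarging $A_2$ to $A_\epsilon$ proves part 2. $\square$

### A.4. Proofs of Proposition 1 and Theorem 3

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and fix a finite $k$. With probability tending to one, the $(k,k)$-procedure satisfies, for every $p$,*

$$\|\beta_p^{[k]}\|_{L_2}^2\ge C\gamma_n\ \Rightarrow\ \widehat c_p>0,\qquad\|\beta_p^{[k]}\|_{L_2}^2\le\gamma_n/C\ \Rightarrow\ \widehat c_p=0.$$

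*The statement has the same uniformity in $k$ and $\beta$ as Theorem 1.*

**Proof.** Work on the event used in Section A.2. Let $\widehat\alpha$ be the coefficient vector of $\widehat\beta^{[k]}$. The quadratic function $L_k(\mathbf B\alpha)$ has gradient $-\mathbf Q\widehat\alpha$ at $\widehat\alpha$. With $x_q=c_q-1$, problem (3.1) therefore becomes

$$\min_{x_q\ge-1}\Big[\tfrac12x^\top\mathbf Mx+\sum_q\widetilde\gamma_qx_q\Big],\qquad\widetilde\gamma_q=\gamma_n-\widehat\alpha_q^\top\mathbf Q_q\widehat\alpha_q.$$

By (A.4), the Hessian $\mathbf M$ satisfies $x^\top\mathbf Mx\asymp\sum_qx_q^2\|\widehat\beta_q^{[k]}\|_{L_2}^2$. Also $0\le\widehat\alpha_q^\top\mathbf Q_q\widehat\alpha_q\le C\delta_n$, so $\gamma_n/2\le\widetilde\gamma_q\le\gamma_n$ for large $n$. A minimizer $x$ thus exists, and comparison with zero gives $x^\top\mathbf Mx\le2(d+1)\gamma_n$.

If $\widehat c_p=0$, then $x_p=-1$, and so $\|\widehat\beta_p^{[k]}\|_{L_2}^2\le C\gamma_n$. If $\widehat c_p>0$, stationarity in $x_p$ gives

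$$\gamma_n/2\le|(\mathbf Mx)_p|\le\mathbf M_{pp}^{1/2}(x^\top\mathbf Mx)^{1/2}\le C\|\widehat\beta_p^{[k]}\|_{L_2}\,\gamma_n^{1/2}.$$

Since $\delta_n=o(\gamma_n^{1/2})$, Theorem 1 allows us to replace $\widehat\beta_p^{[k]}$ by $\beta_p^{[k]}$. $\square$

**Proof of Proposition 1.** Write $X^\top v=\xi+v_pR$, with $\xi$ affine in $Z$. Under $(\mathrm L_p)$, $\mathrm E\{Rh(\xi)\}=0$. By (2.2),

$$\tau\,\mathrm E(R^2)\,\Phi_{1,p}(v)=\mathrm E\{Rh(X^\top v)\}=v_p\,\mathrm E\Big\{R^2\int_0^1h'(\xi+xv_pR)\,dx\Big\}.\tag{A.9}$$

So $\Phi_{1,p}(v)$ has the sign of $v_p$, and Lemma 3 proves the first statement.

Next let $u,v\in\mathcal H$, and solve the equations of (2.2) with index $q\ne p$ for $w\in\mathcal H$. The term in braces is then a function of $Z$, and hence orthogonal to $R$. The remaining equation therefore holds too, so $\mathcal N_t(u,v)\in\mathcal H$. By induction, $\Phi_{k,p}$ vanishes on $\mathcal H$ for all $k$. Lemma 1.2 now gives

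$$\tfrac12\le\Phi_{k,p}(v)/v_p\le\tfrac32\qquad(|v|\le\rho_0,\ v_p\ne0).\tag{A.10}$$

The uniform version of Lemma 3 completes the proof. $\square$

**Proof of Theorem 3.** Part 1 follows from Theorem 2.1 and Lemma 3.

In part 2, $2\nu_{k_n}\ge2^\epsilon\log\gamma_n/\log\rho-2m$. By Lemma 1.1,

$$\|\beta^{[k_n]}-\beta\|_\infty^2\le(A\rho)^{-2m}\,\gamma_n^{\,2^\epsilon\log(A\rho)/\log\rho}.$$

For small $\rho$ the exponent exceeds one, so the bound is $o(\gamma_n)$. Lemma 3 then classifies every covariate correctly.

In part 3, let $\mathcal V_n$ be the set in Theorem 2.2 for $k=k_n$, restricted to $|v|\le\rho$. Now $2\nu_{k_n}\le2^{-\epsilon}\log\gamma_n/\log\rho$. For $\beta\in\mathcal V_n$,

$$\|\beta_p^{[k_n]}\|_{L_2}^2\ge(\rho/A_\epsilon)^{2\nu_*}\,\gamma_n^{\,2^{-\epsilon}\log(\rho/A_\epsilon)/\log\rho}.$$

For small $\rho$ the exponent is less than one. Lemma 3 gives $P_\beta(\widehat c_p>0)\to1$ uniformly on $\mathcal V_n$. Consistency fails at every point of $\limsup_n\mathcal V_n$, a set of $\pi_\rho$-measure at least $1-\epsilon$. $\square$

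### A.5. Proof of Theorem 4

Let $b_\infty=b$ and $b_1(\theta)=\zeta\theta+\tau\theta^2/2$. For $\ell\in\{1,\infty\}$, put

$$J_t(w,v)=\mathrm E\{b_\ell(X^\top w)-b_\ell(0)-h(X^\top v)X^\top w\},\qquad\Gamma(w,v)=\nabla_wJ_t(w,v).$$

The function $J_t(\cdot,v)$ has a positive definite Hessian, and its gradient vanishes at $\Phi_\ell(t,v)$. It therefore grows at least linearly, uniformly in $t$ and bounded $v$. Define

$$\Lambda(c)=\int_0^1J_t(c\circ\beta^{[k]}(t),\beta(t))f_T(t)\,dt,\qquad\widehat\Lambda(c)=L_\ell(c\circ\widehat\beta^{[k]})-L_\ell(0).$$

Let $S=\{q:\beta_q^{[k]}\not\equiv0\}$. Then $\Lambda$ is strictly convex and coercive in the coordinates in $S$. Let $c^*$ be its minimizer over the $c\ge0$ that vanish off $S$.

By Theorem 1 and Chebyshev's inequality, $\widehat\Lambda(c)\to\Lambda(c)$ in probability for every $c$. If differentiable convex functions converge on a dense set to a differentiable convex function, they and their gradients converge locally uniformly (Rockafellar (1970), Theorems 10.8 and 25.7). We use this for convergence in probability by passing to almost surely convergent subsequences.

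In particular, the minimizer $\widetilde c$ of (3.1), restricted to vanish off $S$, tends to $c^*$ in probability. For $q\notin S$, Theorem 1 gives $\partial_q\widehat\Lambda(\widetilde c)=O_P(\delta_n)=o_P(\gamma_n)$. The Karush–Kuhn–Tucker conditions thus hold at $\widetilde c$, strictly off $S$, with probability tending to one. On that event, convexity forces every solution of (3.1) to vanish off $S$. Hence

$$P(\widehat c_q=0\text{ for all }q\notin S)\to1,\qquad\widehat c\to c^*\text{ in probability}.\tag{A.11}$$

If $k=\ell=\infty$, then $S$ is the true support and $c^*=1$ on $S$. This proves the first assertion.

**Proof of part 1.** Under $(\mathrm M_p)$ we have $R=X^{(p)}$, and $(\mathrm L_p)$ holds. By the proof of Proposition 1, both $\beta_p^{[k]}(t)$ and $\beta_p^{[1]}(t)$ have the sign of $\beta_p(t)$. If $\beta_p\equiv0$, then $p\notin S$. Otherwise $p\in S$. In that case, at any $c$ with $c_p=0$ the fitted mean is a function of $Z$, and (A.9) gives

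$$\partial_p\Lambda(c)=-\tau\int_0^1\mathrm E\{R(t)^2\}\,\beta_p^{[k]}(t)\beta_p^{[1]}(t)f_T(t)\,dt<0.$$

Thus $c_p^*>0$. In both cases (A.11) gives consistency.

**Proof of part 2.** Failure of $(\mathrm M_p)$ means that $X^{(p)}$ is not orthogonal to some polynomial in $Z$ at some time. By continuity this happens at an interior time $t_0$. Steps 1 and 2 use the design at $t_0$.

*Step 1: two coefficient values that conflict.* By Lemma 1.2, $\Phi_k$ has an analytic inverse near zero. The inverse is Lipschitz in $(t,y)$ and satisfies $|\Phi_k^{-1}(y)|\le2|y|$. Both $\Phi_k^{-1}(y)$ and $\Psi(y)=\Phi_\ell(\Phi_k^{-1}(y))$ equal $y+O(|y|^2)$. Also

$$\Gamma(w,v)=\tau\Sigma(w-v)+O(|w|^2+|v|^2).\tag{A.12}$$

Let $\mathcal B$ be an arbitrarily small open ball around zero in $\mathcal H$. For $y\in\mathcal B$, let $w(y)$ minimize $J(\cdot,\Phi_k^{-1}(y))$ over $\mathcal H$. By (A.12) and local strong convexity, $w(y)=y+O(|y|^2)$. For small $\epsilon>0$, the relatively open set

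$$\mathcal O=\{y\in\mathcal H:\epsilon<y_q<2\epsilon\text{ for all }q\ne p\}$$

lies in $\mathcal B$, and on it $w_q(y)>0$ for $q\ne p$. For $y\in\mathcal O$, set $c_p(y)=0$ and $c_q(y)=w_q(y)/y_q$ for $q\ne p$. We claim that there are $y^0\in\mathcal O$ and $y^1\in\mathcal B$ with

$$\Gamma_p\big(c(y^0)\circ y^1,\ \Phi_k^{-1}(y^1)\big)\ne0.\tag{A.13}$$

Suppose not. Taking $y^1=y^0$ shows that the whole gradient vanishes at $w(y^0)$, so $w=\Psi$ on $\mathcal O$. Then $\Psi_p$ vanishes on $\mathcal O$, and by analyticity on $\mathcal B$. Hence $\Psi_p(y)=y_p\Upsilon(y)$ near zero, with $\Upsilon$ analytic and $\Upsilon(0)=1$. Equivalently,

$$\Phi_{\ell,p}(v)=\Phi_{k,p}(v)\,\Upsilon(\Phi_k(v)).$$

If $\mathrm E(R\mid Z)\ne0$, Lemma 2 gives $H_\ell(\theta)=H_k(\theta)\Upsilon(\psi_k(\theta)e_0)$, where $H_\infty=0$ and $\psi_\infty(\theta)=\theta$. This is impossible, since by (A.7) the functions $H_k$ and $H_\ell$ have different orders at zero. So $\mathrm E(R\mid Z)=0$.

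Next differentiate the left side of (A.13) in $y_q^1$ at $y^1=0$, for $q\ne p$. By (A.12),

$$\Sigma_{pq}\{c_q(y^0)-1\}=0\qquad\text{for all }y^0\in\mathcal O.$$

If $\Sigma_{pq}\ne0$, then $\Psi_q(y)=y_q$ on $\mathcal O$, and hence on $\mathcal B$. Differentiating in $y_q$ at $\psi_k(\theta)e_0$ gives $\psi_\ell'(\theta)=\psi_k'(\theta)$ for small $\theta$. This contradicts Lemma 1.3. Thus $\Sigma_{pq}=0$ for all $q\ne p$, including $q=0$, and so $R=X^{(p)}$. Then $\mathrm E(X^{(p)}\mid Z)=0$ at $t_0$, contrary to the choice of $t_0$. This proves (A.13).

Now move $y_p^1$ slightly away from zero, in the direction of the sign of (A.13). The $p$th coordinate of $\Phi_k^{-1}$ is strictly increasing in $y_p$ near zero. With $v^0=\Phi_k^{-1}(y^0)$ and $v^1=\Phi_k^{-1}(y^1)$, we can therefore arrange that

$$y_p^1\,\Gamma_p(c(y^0)\circ y^1,v^1)>0,\qquad v_p^1\ne0.\tag{A.14}$$

*Step 2: exclusion from the whole path.* Say that a differentiable convex function $F$ *excludes $p$* if it is coercive on $\{c\ge0\}$ and has the following property. For every $\gamma\ge0$, every minimizer $c$ of $F+\gamma\sum_qc_q$ on that set satisfies $\partial_pF(c)+\gamma>0$. This inequality forces $c_p=0$.

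For $0<\sigma\le1$, consider the strictly convex coercive function

$$F^\sigma(c)=J(c\circ y^0,v^0)+\sigma J(c\circ y^1,v^1).$$

Let $c^{\sigma,\gamma}$ be its penalized minimizer under the extra constraint $c_p=0$. These points are uniformly bounded, since $F^\sigma(c^{\sigma,\gamma})\le0$ and $J(\cdot,v^1)$ is bounded below. They tend to $c(y^0)$ as $(\sigma,\gamma)\to0$. Because $y_p^0=0$,

$$\partial_pF^\sigma(c^{\sigma,\gamma})+\gamma=\sigma y_p^1\,\Gamma_p(c^{\sigma,\gamma}\circ y^1,v^1)+\gamma.$$

By (A.14), there is $\gamma_0>0$ such that the first term on the right is positive for $\sigma,\gamma\le\gamma_0$. That term is also $O(\sigma)$ uniformly in $\gamma$. For small $\sigma$ the sum is therefore positive for all $\gamma\ge0$. Then $c^{\sigma,\gamma}$ is also the unique minimizer without the extra constraint, and $F^\sigma$ excludes $p$. Fix such a $\sigma$.

*Step 3: passage to Lipschitz coefficients and to the sample.* Exclusion is stable: if differentiable convex functions $F_i$ converge pointwise to a function $F$ that excludes $p$, then $F_i$ excludes $p$ for large $i$.

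To see this, choose a sphere around zero on whose nonnegative part $F>F(0)+1$. By locally uniform convergence and convexity, for large $i$ the function $F_i$ is coercive on $\{c\ge0\}$, and all its penalized minimizers lie inside that sphere. Suppose that along a subsequence there are minimizers $c^i$, for parameters $\gamma^i$, with $\partial_pF_i(c^i)+\gamma^i=0$. The pairs $(c^i,\gamma^i)$ are then bounded, and any limit point contradicts exclusion for $F$.

Let $y^*(x)$ equal $y^0$ on $[0,1)$, $y^1$ on $[1,1+\sigma]$, and zero elsewhere. Take Lipschitz functions $y_i\to y^*$ almost everywhere, supported in $[0,1+\sigma]$, bounded by $\max(|y^0|,|y^1|)$, and with $y_i(1+\sigma/2)=y^1$. For large $i$, define $\beta$ through the local inverse by

$$\Phi_k(t,\beta(t))=y_i(i(t-t_0)).$$

This $\beta$ is Lipschitz, and $\|\beta\|_\infty\le\rho$ if $y^0$ and $y^1$ were taken small enough. By (A.14) and continuity in $t$, $\beta_p\not\equiv0$ for large $i$.

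Let $\Lambda_i$ be the corresponding function $\Lambda$. Since $J_t(0,v)=0$, a change of variables and dominated convergence give

$$i\,\Lambda_i(c)/f_T(t_0)\to F^\sigma(c)\qquad\text{for every }c.$$

Exclusion is unaffected by positive multiples, so $\Lambda_i$ excludes $p$ for large $i$. Fix such an $i$. Then $\widehat\Lambda\to\Lambda_i$ in probability as $n\to\infty$. By stability, $\widehat\Lambda$ excludes $p$ with probability tending to one. $\square$
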